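\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Inverse positivity of symmetric (near) Toeplitz matrices\\ with log-concave symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves that the Toeplitz matrices generated by an even symbol which is log-concave and nonconstant on $(0,2\pi)$ have entrywise positive inverses, in every size. No bandedness or smoothness is assumed. The condition is sharp: a positive $C^2$ function maps all concave symbols to symbols with nonnegative inverses if and only if it is nondecreasing and log-concave. For even log-concave $f$ we also obtain $\|T_n(f)^{-1}\|_p\le 4/f(\pi/(4n))$, $1\le p\le\infty$. Positivity persists under every symmetric perturbation that keeps the matrix positive definite and raises no entry other than the first and last diagonal ones. A passage to the limit extends Boggio's positivity theorem on a bounded interval to all nonzero even Fourier multipliers that are nondecreasing and log-concave on $(0,\infty)$. The main proof applies Pr\'ekopa's theorem to the zeros of a paraorthogonal polynomial.
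\end{abstract}

\noindent\textbf{Keywords.} Toeplitz matrices, positive inverse, log-concave symbol, reflection coefficients, bound of norm, Boggio's theorem.

\section{Introduction}

The discretization of a boundary-value problem with constant coefficients on a uniform grid leads to a Toeplitz or near Toeplitz matrix. If the inverse of this matrix is nonnegative, then the discrete problem obeys a comparison principle, and the maximum norm of the inverse is its largest row sum. The sign of the inverse is usually established in one of three ways. The matrix may be an M-matrix or a product of M-matrices; see, e.g., \cite{Varga,CZ}. It may be a band matrix whose associated polynomial has only positive zeros \cite{Meek,LM}. Or its inverse may be known explicitly \cite{HP}.

Each of these approaches becomes restrictive for operators of higher order. The symbol of a family of symmetric Toeplitz M-matrices cannot vanish to order greater than two at the origin. The condition on the zeros concerns band matrices, whereas nonlocal operators produce dense ones. Explicit formulas are already long for seven diagonals.

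In this paper, we consider the $n\times n$ matrices
\begin{equation}\label{eq:T}
T_n=T_n(f)=[t_{i-j}]_{i,j=1}^n,\qquad t_k=\frac1{2\pi}\int_0^{2\pi}f(\theta)\cos k\theta\,d\theta ,
\end{equation}
where $f\ge0$ is even and $2\pi$-periodic, and we ask which shape of $f$ makes all the inverses nonnegative.

An instance is the fourth-order difference approximation of the clamped beam studied by Kurmanbek, Erlangga and Amanbek \cite{KEA}. Its symbol is
\begin{equation}\label{eq:seven}
f(\theta)=56-78\cos\theta+24\cos2\theta-2\cos3\theta=(2-2\cos\theta)^2(8-2\cos\theta),
\end{equation}
and the boundary conditions replace the entries $56$ and $-39$ in two corners by $a_0=68$ and $a_1=-40$. In order to control a fixed-point iteration for the nonlinear beam, those authors compute the inverses and bound their norms through row sums. They infer the required entrywise positivity from positive definiteness, an implication that fails for general matrices. They also propose the study of general corner perturbations.

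We show that a simple property of \eqref{eq:seven} accounts for the positivity: $\log f$ is concave on $(0,2\pi)$. For every nonconstant symbol with this property we prove that (i) $T_n^{-1}$ is entrywise positive for all $n$; (ii) $\|T_n^{-1}\|_p\le 2\|T_{2n}^{-1}\|_2\le 4/f(\pi/(4n))$ for $1\le p\le\infty$; and (iii) for $n\ge3$, a symmetric matrix whose entries do not exceed those of $T_n$, except possibly at $(1,1)$ and $(n,n)$, has a positive inverse exactly when it is positive definite. Log-concavity is not necessary for an individual symbol, but it is the exact condition in the sense of Theorem~\ref{thm:converse}. In particular, it cannot be relaxed to convexity of $f^s$ for any $s<0$. Since the hypothesis is preserved by rescaling, (i) also yields a maximum principle on bounded intervals for even Fourier multipliers that are nondecreasing and log-concave on $(0,\infty)$.

Several special cases were known, each with its own proof. If $f$ itself is concave, then $t_k\le0$ for $k\ne0$ and $T_n$ is an M-matrix. Integer powers of $2-2\cos\theta$ are treated in \cite{HP}, and \eqref{eq:seven} satisfies the condition on the zeros mentioned above. For the indicator function of an arc, positivity was the Gr\"unbaum--Delsarte--Janssen--Vries problem (see \cite{DJV}), which Magnus \cite{Magnus} solved by means of Freud equations and differential relations special to that weight. This is the closest earlier result that we know, and it is contained in (i). In the continuous setting, positivity on balls of any dimension follows from explicit Green functions for $(-\Delta)^s$, due to Boggio \cite{Boggio} for integer $s$ and to \cite{DG,AJS} for all $s>0$. Maximum principles are also known for certain products of second-order operators \cite{LW} and for superpositions of fractional Laplacians of order at most two \cite{DPSV}. Our result is one-dimensional, but it needs neither a formula nor a factorization. To our knowledge, log-concavity of the symbol has not previously been shown to imply positivity of the inverse, in either setting.

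The main proof moves the zeros of an extremal polynomial and follows the weighted integrals of its squared modulus between consecutive zeros. The idea is borrowed from Fenton's method of sums of translates \cite{Fenton,FNR}, where the maxima between consecutive nodes are concave functions of the nodes. Pr\'ekopa's theorem \cite{Prekopa} provides the corresponding property for integrals.

Section~\ref{sec:prelim} collects preliminary results. Section~\ref{sec:toep} contains the positivity theorem, its converse and the bound of norms for Toeplitz matrices. Near Toeplitz matrices are treated in Section~\ref{sec:near} and the continuous problem in Section~\ref{sec:cont}. Examples and conclusions are given in Sections~\ref{sec:ex} and~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

For matrices and vectors, $\ge$ and $>$ are meant entrywise, while $A\succeq B$ means that $A-B$ is positive semidefinite. The coordinate vectors are $e_i$, and $\one$ is the vector of ones.

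A \emph{symbol} is an even, $2\pi$-periodic, nonnegative function $f$, integrable over a period, with $t_0>0$. The matrices \eqref{eq:T} are then positive definite. A symbol is \emph{log-concave} if $\log f$, with values in $[-\infty,\infty)$, is concave on the open interval $(0,2\pi)$. It may vanish near the ends of this interval. Since $f(2\pi-\theta)=f(\theta)$, a log-concave symbol is nondecreasing on $(0,\pi]$ and bounded on $(0,2\pi)$. The word \emph{nonconstant} also refers to $(0,2\pi)$.

For polynomials $P$ and $Q$, put
\[
\langle P,Q\rangle=\frac1{2\pi}\int_0^{2\pi}P(e^{i\theta})\overline{Q(e^{i\theta})}f(\theta)\,d\theta,\qquad \|P\|^2=\langle P,P\rangle .
\]
Let $\Phi_k$ be the monic orthogonal polynomial of degree $k$. Its coefficients are real. We write
\[
\Phi_k^*(z)=z^k\Phi_k(1/z),\qquad \omega_k=\|\Phi_k\|^2=\|\Phi_k^*\|^2,\qquad \rho_k=\Phi_k(0).
\]
The numbers $\rho_k$, $k\ge1$, are the reflection coefficients of $f$.

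\begin{lemma}\label{lem:szego}
The following holds for every $n\ge1$.
\begin{enumerate}
\item[(i)] All zeros of $\Phi_n$ lie in $|z|<1$. In particular, $|\rho_n|<1$.
\item[(ii)] $\Phi_n=z\Phi_{n-1}+\rho_n\Phi_{n-1}^*$ and $\omega_n=(1-\rho_n^2)\omega_{n-1}$.
\item[(iii)] $\displaystyle (1-z)\sum_{k=0}^{n-1}\frac{\Phi_k(1)\Phi_k(z)}{\omega_k}=\frac{\Phi_{n-1}(1)}{\omega_{n-1}}\bigl(\Phi_{n-1}^*(z)-z\Phi_{n-1}(z)\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
These are Szeg\H{o}'s theorem on the zeros, his recurrence, and the Christoffel--Darboux formula; see \cite[Sections 1.5, 1.7 and 2.2]{Simon}.
\end{proof}

The next lemma is the standard triangular factorization of the inverse.

\begin{lemma}\label{lem:inverse}
Let $b_k\in\R^n$ list the coefficients of $1,z,\dots,z^{n-1}$ in $\Phi_k$. Then
\begin{equation}\label{eq:inverse}
T_n^{-1}=\sum_{k=0}^{n-1}\frac{b_kb_k^T}{\omega_k}.
\end{equation}
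If $\rho_1,\dots,\rho_{n-1}$ are nonnegative, then $T_n^{-1}\ge0$. If they are positive, then $T_n^{-1}>0$.
\end{lemma}

\begin{proof}
The matrix $B=[b_0,\dots,b_{n-1}]$ is unit triangular and $B^TT_nB=\operatorname{diag}(\omega_k)$, which gives \eqref{eq:inverse}. By Lemma~\ref{lem:szego}(ii) and induction, $\Phi_k$ has nonnegative coefficients if $\rho_1,\dots,\rho_k\ge0$, and all its $k+1$ coefficients are positive if $\rho_1,\dots,\rho_k>0$. In the second case the last term of \eqref{eq:inverse} is a positive matrix.
\end{proof}

For a fixed $n\ge1$, we shall use the monic polynomial
\begin{equation}\label{eq:P}
P=z\Phi_{n-1}-\Phi_{n-1}^*,\qquad P(0)=-1,\qquad P(1)=0 .
\end{equation}
It is a paraorthogonal polynomial in the sense of \cite{JNT}. The properties that we need are classical, and we include their short proof.

\begin{lemma}\label{lem:para}
For any symbol $f$, the following holds.
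\begin{enumerate}
\item[(i)] $P(z)=\prod_{k=1}^n(z-e^{ix_k})$, where $0=x_0<x_1<\dots<x_n=2\pi$ and $x_{n-k}=2\pi-x_k$.
\item[(ii)] If $Q$ is monic of degree $n$ and $Q(0)=-e^{i\varphi}$ with $\varphi\in\R$, then
\[
\|Q\|^2\ge2\omega_{n-1}(1+\rho_n\cos\varphi).
\]
Equality holds for $Q=P$ and $\varphi=0$.
\item[(iii)] The integral of $f$ over each interval $(x_{j-1},x_j)$ is positive.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:szego}(i), $z\Phi_{n-1}/\Phi_{n-1}^*$ is a Blaschke product of degree $n$. It therefore takes the value $1$ at $n$ distinct points of the unit circle. Since $P$ is real and $P(1)=0$, this proves (i).

Let $W$ be the span of $z,\dots,z^{n-1}$. Both $\Phi_n$ and $\Phi_{n-1}^*$ are orthogonal to $W$, the latter because $\langle\Phi_{n-1}^*,z^k\rangle=\langle z^{n-1-k},\Phi_{n-1}\rangle$. Hence so is
\[
Q_\varphi=z\Phi_{n-1}-e^{i\varphi}\Phi_{n-1}^*=\Phi_n-(\rho_n+e^{i\varphi})\Phi_{n-1}^* .
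\]
As $Q-Q_\varphi\in W$,
\[
\|Q\|^2\ge\|Q_\varphi\|^2=\omega_n+|\rho_n+e^{i\varphi}|^2\omega_{n-1}=2\omega_{n-1}(1+\rho_n\cos\varphi).
\]
Since $Q_0=P$, this proves (ii).

Part (iii) is trivial for $n=1$. For $n\ge2$, put $a=x_{j-1}$, $b=x_j$ and
\[
R(z)=\frac{e^{i(a+b)/2}zP(z)}{(z-e^{ia})(z-e^{ib})}\in W .
\]
Then
\[
0=-\langle P,R\rangle=\frac1{2\pi}\int_0^{2\pi}\frac{|P(e^{i\theta})|^2f(\theta)}{4\sin\frac{\theta-a}2\sin\frac{\theta-b}2}\,d\theta .
\]
The denominator is positive on $(0,2\pi)\setminus[a,b]$, so $f$ cannot vanish almost everywhere on $(a,b)$.
\end{proof}

\begin{lemma}\label{lem:prekopa}
If $\Psi:\R^2\to[0,\infty)$ is log-concave, bounded and of bounded support, then $\tau\mapsto\int_\R\Psi(\theta,\tau)\,d\theta$ is log-concave.
\end{lemma}

\begin{proof}
This is a special case of Pr\'ekopa's theorem \cite{Prekopa}.
\end{proof}

\section{The Toeplitz case}\label{sec:toep}

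By Lemma~\ref{lem:inverse}, we have to determine the sign of $\rho_n$. In Lemma~\ref{lem:para}(ii), this is the sign that decides whether the lower bound has a maximum or a minimum at $\varphi=0$. We shall move the zeros of $P$ so that $\varphi$ changes while the norm does not increase to second order.

\subsection{Positivity of the inverse}

Let $f$ be a log-concave symbol, and fix $\kappa\ge0$ such that
\begin{equation}\label{eq:kappa}
\log f(\theta)+\frac\kappa2\theta^2\quad\text{is concave on }(0,2\pi).
\end{equation}
The value $\kappa=0$ is always admissible. Fix $n\ge1$, and let $x=(x_1,\dots,x_n)$ be as in Lemma~\ref{lem:para}. For $y\in\R^n$ near $x$, put $y_0=y_n-2\pi$, so that $y_0<y_1<\dots<y_n$, and define
\[
P_y(z)=\prod_{k=1}^n(z-e^{iy_k}),\qquad
I_j(y)=\frac1{2\pi}\int_{(y_{j-1},y_j)\cap(0,2\pi)}|P_y(e^{i\theta})|^2f(\theta)\,d\theta,\quad 1\le j\le n .
\]
By Lemma~\ref{lem:para}(iii), $I_j(x)>0$.

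\begin{lemma}\label{lem:direction}
The functions $I_j$ are continuously differentiable near $x$, and
\begin{equation}\label{eq:sum}
\|P_y\|^2=\sum_{j=1}^nI_j(y)+O(|y-x|^3).
\end{equation}
Moreover, there is a nonzero $v\in\R^n$ such that $\nabla I_j(x)\cdot v=0$ for all $j$.
\end{lemma}

\begin{proof}
The smooth function
\[
|P_y(e^{i\theta})|^2=\prod_{k=1}^n4\sin^2\frac{\theta-y_k}2
\]
vanishes, together with its gradient in $(\theta,y)$, when $\theta=y_{j-1}$ or $\theta=y_j$. Its product with the indicator function of $\{y_{j-1}<\theta<y_j\}$ is therefore $C^1$, and so is $I_j$.

The sum in \eqref{eq:sum} omits from $(0,2\pi)$ the interval $(0,y_0)$ if $y_0>0$, and the interval $(y_n,2\pi)$ if $y_0<0$. The omitted interval has length $|y_0|\le|y-x|$, and $P_y(e^{i\theta})$ vanishes at one of its ends. Since $f$ is bounded, its contribution is $O(|y_0|^3)$.

By Lemma~\ref{lem:para}(ii),
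\begin{equation}\label{eq:lower}
\|P_y\|^2\ge2\omega_{n-1}\Bigl(1+\rho_n\cos\sum_{k=1}^n(y_k-x_k)\Bigr),
\end{equation}
with equality at $y=x$. The two sides thus have the same gradient at $x$, and the gradient of the right-hand side is zero. By \eqref{eq:sum}, $\sum_j\nabla I_j(x)=0$. These $n$ gradients consequently do not span $\R^n$, and we take $v$ orthogonal to all of them.
\end{proof}

The periodic function $f$ is in general not log-concave across $\theta=0$. Because $P$ has a zero there, this defect enters only the third-order term in \eqref{eq:sum}.

\begin{lemma}\label{lem:concave}
For $v\in\R^n$, put
\begin{equation}\label{eq:c}
\sigma=\sum_{k=1}^nv_k,\qquad c=\frac12\sum_{k=1}^n\Bigl(v_k-\frac\sigma n\Bigr)^2+\frac{\kappa\sigma^2}{n(n+2\kappa)} .
\end{equation}
Then, for every $j$, the function $\log I_j(x+\tau v)+c\tau^2/2$ is concave for $\tau$ near $0$.
\end{lemma}

\begin{proof}
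Completing the square shows that
\[
c=\min_{\xi\in\R}\Bigl\{\frac12\sum_{k=1}^n(\xi-v_k)^2+\kappa\xi^2\Bigr\}.
\]
Hence the quadratic form
\[
q(\theta,\tau)=\frac14\sum_{k=1}^n(\theta-\tau v_k)^2+\frac\kappa2\theta^2-\frac c2\tau^2
\]
is nonnegative, and therefore convex.

Write $y=x+\tau v$. For a small $\tau_0>0$, consider the convex set
\[
\Omega=\{(\theta,\tau):\ |\tau|<\tau_0,\ \ y_{j-1}<\theta<y_j,\ \ 0<\theta<2\pi\}.
\]
On $\Omega$ we have $\theta-y_k\in(0,2\pi)$ for $1\le k<j$, and $\theta-y_k\in(-2\pi,0)$ for $j\le k\le n$. On both of these intervals, $\ell(u)=\log(4\sin^2(u/2))$ satisfies
\[
\ell''(u)=-\frac1{2\sin^2(u/2)}\le-\frac12 .
\]
Let $\Psi=e^{c\tau^2/2}|P_y(e^{i\theta})|^2f(\theta)$ on $\Omega$ and $\Psi=0$ elsewhere. On $\Omega$,
\[
\log\Psi=\sum_{k=1}^n\Bigl[\ell(\theta-\tau v_k-x_k)+\frac14(\theta-\tau v_k)^2\Bigr]+\Bigl[\log f(\theta)+\frac\kappa2\theta^2\Bigr]-q(\theta,\tau).
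\]
Each bracket is a concave function of a linear form in $(\theta,\tau)$, and $-q$ is concave. Thus $\Psi$ is log-concave. Its integral in $\theta$ is $2\pi e^{c\tau^2/2}I_j(x+\tau v)$, and Lemma~\ref{lem:prekopa} applies.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f$ be a log-concave symbol, and let $\kappa\ge0$ satisfy \eqref{eq:kappa}. Then, for every $n\ge1$,
\begin{equation}\label{eq:rho}
\rho_n\ge\frac{\kappa}{n^2+(2n-1)\kappa}\ge0\qquad\text{and}\qquad T_n(f)^{-1}\ge0 .
\end{equation}
If $f$ is nonconstant, then $\rho_n>0$ and $T_n(f)^{-1}>0$ for every $n\ge1$.
\end{theorem}

\begin{proof}
Take $v$ from Lemma~\ref{lem:direction}, and define $\sigma$ and $c$ by \eqref{eq:c}. The concave functions of Lemma~\ref{lem:concave} have zero derivative at $\tau=0$. Hence, for small $\tau$,
\[
I_j(x+\tau v)\le e^{-c\tau^2/2}I_j(x),\qquad 1\le j\le n .
\]
We add these inequalities and use $\sum_jI_j(x)=\|P\|^2=2\omega_{n-1}(1+\rho_n)$. Together with \eqref{eq:sum} and \eqref{eq:lower}, this gives
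\[
1+\rho_n\cos\sigma\tau\le(1+\rho_n)e^{-c\tau^2/2}+O(|\tau|^3).
\]
A comparison of the terms in $\tau^2$ yields
\begin{equation}\label{eq:key}
\rho_n\sigma^2\ge(1+\rho_n)\,c .
\end{equation}
Recall that $1+\rho_n>0$. If $\sigma=0$, then $c=|v|^2/2>0$, which contradicts \eqref{eq:key}. So $\sigma\ne0$, and \eqref{eq:c} and \eqref{eq:key} give
\[
\frac{\rho_n}{1+\rho_n}\ge\frac{\kappa}{n(n+2\kappa)} .
\]
This is the first inequality in \eqref{eq:rho}. It holds for all $n$, so Lemma~\ref{lem:inverse} gives the second.

Now let $f$ be nonconstant. Since $f$ is nondecreasing on $(0,\pi]$,
\[
\rho_1=-\frac{t_1}{t_0}=\frac1{\pi t_0}\int_0^{\pi/2}\bigl(f(\pi-\theta)-f(\theta)\bigr)\cos\theta\,d\theta>0 .
\]
Suppose that $\rho_n=0$ for some $n\ge2$. Then $c=0$ by \eqref{eq:key}, so all $v_k$ are equal and we may take $v=\one$. With $p(\theta)=|P(e^{i\theta})|^2$, we obtain
\[
0=2\pi\,\nabla I_1(x)\cdot\one=-\int_0^{x_1}p'(\theta)f(\theta)\,d\theta=\int_{(0,x_1)}p\,df .
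\]
By Lemma~\ref{lem:para}(i), $x_1\le\pi$. Thus $df$ is a nonnegative measure on $(0,x_1)$, where $p>0$. It follows that $f$ is constant on $(0,x_1)$, and the constant is positive by Lemma~\ref{lem:para}(iii). A concave function that is finite and constant on an interval attains its maximum there. Being nondecreasing on $(0,\pi]$ and symmetric about $\pi$, the function $f$ is then constant, a contradiction. Hence all $\rho_n$ are positive, and Lemma~\ref{lem:inverse} gives $T_n^{-1}>0$.
\end{proof}

\subsection{Sharpness of log-concavity}

Concave symbols generate M-matrices. The next theorem identifies the smooth functions that can be applied to all of them without losing the sign of the inverse.

\begin{theorem}\label{thm:converse}
Let $F$ be a positive $C^2$ function on an open interval $J$. The following are equivalent.
\begin{enumerate}
\item[(i)] $T_n(F\circ w)^{-1}\ge0$ for all $n$ and all continuous, even, $2\pi$-periodic $w:\R\to J$ that are concave on $(0,2\pi)$.
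\item[(ii)] The same holds for those $w$ that have the form $w(\theta)=a+b|\theta|$ on $[-\pi,\pi]$, with $b\ge0$.
\item[(iii)] $F$ is nondecreasing and log-concave.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (iii), $F\circ w$ is a log-concave symbol, so Theorem~\ref{thm:main} gives (i). Clearly (i) implies (ii).

Assume (ii). Fix $a\in J$, and put $\alpha=F'(a)/F(a)$, $\beta=F''(a)/F(a)$ and $u(\theta)=|\theta|-\pi/2$ on $[-\pi,\pi]$. As $\varepsilon\downarrow0$,
\[
f_\varepsilon:=\frac{F(a+\varepsilon u)}{F(a)}=1+\varepsilon\alpha u+\frac{\varepsilon^2\beta}2u^2+o(\varepsilon^2)
\]
uniformly in $\theta$. Therefore, for each fixed $n$,
\begin{equation}\label{eq:expand}
0\le T_n(f_\varepsilon)^{-1}=I-\varepsilon\alpha T_n(u)+\varepsilon^2\Bigl(\alpha^2T_n(u)^2-\frac\beta2T_n(u^2)\Bigr)+o(\varepsilon^2).
\end{equation}
The $k$th Fourier coefficient of $u$ is $-2/(\pi k^2)$ for odd $k$ and $0$ for even $k$. That of $u^2$ is $2/k^2$ for even $k\ne0$.

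For $n=2$, the $(1,2)$ entry of \eqref{eq:expand} is $2\varepsilon\alpha/\pi+o(\varepsilon)$, so $\alpha\ge0$. For $n=N+1$ with $N\ge2$ even, the $(1,n)$ entry is
\[
\frac{\varepsilon^2}{N^2}(\alpha^2s_N-\beta)+o(\varepsilon^2),\qquad
s_N=\frac4{\pi^2}\sum_{\substack{0<k<N\\ k\text{ odd}}}\Bigl(\frac1k+\frac1{N-k}\Bigr)^2 .
\]
Hence $\beta\le\alpha^2s_N$ for every even $N$. The cross terms in $s_N$ contribute $O(N^{-1}\log N)$, and the sum of $k^{-2}$ over all odd $k>0$ is $\pi^2/8$. So $s_N\to1$, and $(\log F)''(a)=\beta-\alpha^2\le0$.
\end{proof}

For $s<0$, the function $F(t)=(-t)^{1/s}$ on $(-\infty,0)$ is increasing and not log-concave. Consequently, for every $s<0$ there is a positive symbol $f$, increasing on $[0,\pi]$ and with $f^s$ convex on $(0,2\pi)$, for which some $T_n(f)^{-1}$ has a negative entry. In the scale of power concavity, which runs from concave to unimodal functions, log-concavity is thus the exact threshold.

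\subsection{Bound of norms of inverse}

By Lemma~\ref{lem:szego}(ii), $\Phi_k(1)=(1+\rho_k)\Phi_{k-1}(1)$. Hence the numbers $\gamma_n=\Phi_{n-1}(1)^2/\omega_{n-1}$ satisfy, in view of \eqref{eq:inverse},
\begin{equation}\label{eq:gamma}
\gamma_n=\frac1{t_0}\prod_{k=1}^{n-1}\frac{1+\rho_k}{1-\rho_k},\qquad \one^TT_n^{-1}\one=\gamma_1+\dots+\gamma_n .
\end{equation}
For a log-concave symbol, the sequence $\gamma_n$ is nondecreasing by Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:norm}
Let $f$ be a log-concave symbol. For $n\ge1$ and $1\le p\le\infty$,
\[
\|T_n^{-1}\|_p\le\gamma_n\le2\|T_{2n}^{-1}\|_2\le\frac4{f(\pi/(4n))},
\]
where the last bound is $+\infty$ if its denominator vanishes.
\end{theorem}

\begin{proof}
A symmetric matrix $B$ satisfies $\|B\|_p\le\|B\|_1^{1/p}\|B\|_\infty^{1-1/p}=\|B\|_\infty$. Since $T_n^{-1}\ge0$, it suffices for the first inequality to bound the row sums $r_1,\dots,r_n$ of $T_n^{-1}$. By \eqref{eq:inverse} and Lemma~\ref{lem:szego}(iii),
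\[
(1-z)\sum_{i=1}^nr_iz^{i-1}=\frac{\Phi_{n-1}(1)}{\omega_{n-1}}\bigl(\Phi_{n-1}^*(z)-z\Phi_{n-1}(z)\bigr).
\]
Thus $r_i$ is the sum of the first $i$ coefficients on the right. The coefficients of $\Phi_{n-1}$ are nonnegative, so $r_i\le\Phi_{n-1}(1)\Phi^*_{n-1}(1)/\omega_{n-1}=\gamma_n$.

Next, \eqref{eq:gamma} and the monotonicity of $\gamma_k$ give
\[
n\gamma_n\le\one^TT_{2n}^{-1}\one\le2n\|T_{2n}^{-1}\|_2 .
\]

Lastly, let $a\in\R^{2n}$ be a unit vector and $Q(\theta)=\sum_ja_je^{ij\theta}$. Then $|Q|^2\le2n$, so the probability measure $|Q|^2d\theta/(2\pi)$ on $[-\pi,\pi]$ gives mass at most $1/2$ to $|\theta|<\pi/(4n)$. Elsewhere $f\ge f(\pi/(4n))$. Hence $a^TT_{2n}a\ge f(\pi/(4n))/2$.
\end{proof}

For log-concave symbols, stability in the Euclidean norm therefore implies stability in the maximum norm, with a constant independent of $f$ and $n$. If $f$ is comparable to $|\theta|^a$ near $0$, the bound is $O(n^a)$. This order cannot be improved, even for $p=2$ \cite{BG}.

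\section{The near Toeplitz case}\label{sec:near}

We now perturb $T_n$, where $f$ is a nonconstant log-concave symbol and $n\ge3$. We consider real symmetric matrices $A=[a_{i,j}]$ such that
\begin{equation}\label{eq:near}
a_{i,j}\le t_{i-j}\qquad\text{for all }(i,j)\ne(1,1),(n,n).
\end{equation}
For a nonempty set $J\subset\{1,\dots,n\}$ of consecutive indices, let $G_J$ be the $n\times n$ matrix that equals $T_{|J|}^{-1}$ on $J\times J$ and zero elsewhere.

\begin{lemma}\label{lem:corner}
For every such $J$, $0\le G_J\le T_n^{-1}$. Moreover, for $d_1,d_2\ge0$ the matrix $M=T_n+d_1e_1e_1^T+d_2e_ne_n^T$ satisfies $M^{-1}>0$.
\end{lemma}

\begin{proof}
Let $B$ be positive definite, $b=B^{-1}e_k$ and $\beta=e_k^Tb>0$. Delete row and column $k$ of $B$, invert, and insert a zero row and column in their place. The result is
\[
B^{[k]}=B^{-1}-bb^T/\beta .
\]
If $B^{-1}\ge0$, then $B^{[k]}\le B^{-1}$. Deleting the first or last index of a Toeplitz matrix leaves a Toeplitz matrix with the same symbol, so Theorem~\ref{thm:main} and repeated deletion prove the first claim.

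For $d\ge0$, the Sherman--Morrison formula can be written as
\[
(B+de_ke_k^T)^{-1}=\frac1{1+d\beta}B^{-1}+\frac{d\beta}{1+d\beta}B^{[k]} .
\]
Apply it with $k=n$, and then with $k=1$ to each of the two resulting terms. This expresses $M^{-1}$ as a convex combination of four matrices $G_J$, in which $T_n^{-1}>0$ has a positive weight.
\end{proof}

\subsection{Positivity of the inverse}

\begin{theorem}\label{thm:near}
Let $f$ be a nonconstant log-concave symbol, let $n\ge3$, and let the symmetric matrix $A$ satisfy \eqref{eq:near}. If $A$ is positive definite, then $A^{-1}>0$. Conversely, if $A$ is invertible and $A^{-1}\ge0$, then $A$ is positive definite.
\end{theorem}

\begin{proof}
We use Varga's argument for regular splittings \cite{Varga}. Choose $d_1,d_2$ in Lemma~\ref{lem:corner} so large that $E=M-A\ge0$. The matrix $M^{-1}E$ is nonnegative and is similar to the symmetric matrix $M^{-1/2}EM^{-1/2}$. By the Perron--Frobenius theorem, its spectral radius $r$ is its largest eigenvalue. Hence $A$ is positive definite if and only if $r<1$. In that case,
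\[
A^{-1}=\sum_{k\ge0}(M^{-1}E)^kM^{-1}\ge M^{-1}>0 .
\]
Conversely, suppose that $A^{-1}\ge0$ and $r\ge1$. Take a nonzero $w\ge0$ with $Ew=rMw$. Then $w=(r^{-1}-1)A^{-1}Ew\le0$, a contradiction.
\end{proof}

\subsection{Bound of norms of inverse}

\begin{theorem}\label{thm:nearnorm}
Let $f$, $n$ and $A$ be as in Theorem~\ref{thm:near}, and assume that $A\succeq\delta T_n$ with $\delta>0$. Let $J$ be a set of $n-k$ consecutive indices, $0<k<n$, such that $a_{i,j}=t_{i-j}$ whenever $i\in J$ or $j\in J$. Then, for $1\le p\le\infty$,
\[
\|A^{-1}\|_p\le\Bigl(1+\frac k\delta\Bigr)\gamma_n\le\frac{4(1+k/\delta)}{f(\pi/(4n))}.
\]
\end{theorem}

\begin{proof}
Let $S_A$ and $S_T$ be the Schur complements of the common $J\times J$ block in $A$ and $T_n$. Since the off-diagonal blocks also agree, block inversion gives
\[
A^{-1}=G_J+ZS_A^{-1}Z^T,\qquad T_n^{-1}=G_J+ZS_T^{-1}Z^T
\]
with the same $n\times k$ matrix $Z$. The quadratic form of a Schur complement is obtained by minimizing over the variables in $J$, so $S_A\succeq\delta S_T$. With $R=T_n^{-1}-G_J$, it follows that
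\[
0\preceq A^{-1}-G_J\preceq\delta^{-1}R .
\]
Lemma~\ref{lem:corner} gives $R\ge0$. Together with \eqref{eq:gamma}, this implies
\[
e_i^TRe_i\le\one^TR\one=\gamma_{n-k+1}+\dots+\gamma_n\le k\gamma_n .
\]
By the Cauchy--Schwarz inequality for the form $A^{-1}-G_J$, we get $e_i^T(A^{-1}-G_J)\one\le k\gamma_n/\delta$. By Theorem~\ref{thm:norm}, $e_i^TG_J\one\le\gamma_{n-k}\le\gamma_n$. The row sums of $A^{-1}$ are therefore at most $(1+k/\delta)\gamma_n$. As $A^{-1}$ is symmetric and positive, the same bound holds for its norms.
\end{proof}

\section{The continuous case}\label{sec:cont}

Let $m:\R\to[0,\infty)$ be even, and assume that on $(0,\infty)$ it is nondecreasing, log-concave and not identically zero. We consider the Dirichlet problem for the Fourier multiplier $m(D)$,
\begin{equation}\label{eq:bvp}
m(D)u=g\ \text{ in }(-L,L),\qquad u=0\ \text{ outside }(-L,L).
\end{equation}
With $\widehat u(\xi)=\int u(x)e^{-ix\xi}dx$, put
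\[
\cE(u,w)=\frac1{2\pi}\int_\R m(\xi)\widehat u(\xi)\overline{\widehat w(\xi)}\,d\xi .
\]
Let $X$ be the Hilbert space of real $u\in L^2(\R)$ with $\|u\|_X^2=\|u\|_{L^2}^2+\cE(u,u)<\infty$, and let $H$ consist of the $u\in X$ that vanish almost everywhere outside $[-L,L]$. A \emph{weak solution} of \eqref{eq:bvp} is a function $u\in H$ with $\cE(u,w)=\int gw$ for all $w\in H$. If $m$ grows like $\xi^4$, for instance, then $H=H_0^2(-L,L)$ and the ends are clamped.

We approximate \eqref{eq:bvp} by Toeplitz systems. Fix $\xi_0>0$ with $m(\xi_0)>0$, and let $0<h<\min(1,\pi/\xi_0)$. Vectors $U\in\R^n$ are now indexed by the $n$ integers $j$ with $|jh|\le L+\sqrt h$. Define $S_hU\in X$ by
\[
\widehat{S_hU}(\xi)=h\sum_jU_je^{-ijh\xi}\quad\text{for }|\xi|\le\pi/h,\qquad \widehat{S_hU}(\xi)=0\quad\text{otherwise}.
\]
Then
\begin{equation}\label{eq:forms}
\int S_hU\,S_hV\,dx=h\,U^TV,\qquad \cE(S_hU,S_hV)=h\,U^TT_n(f_h)V,
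\end{equation}
where $f_h(\theta)=m(\min(\theta,2\pi-\theta)/h)$ on $(0,2\pi)$. The hypotheses on $m$ make $f_h$ a log-concave symbol. Furthermore, if $\chi$ is a Schwartz function with $\widehat\chi$ supported in $[-\pi/h,\pi/h]$, then
\begin{equation}\label{eq:test}
\int\chi\,S_hU\,dx=h\sum_jU_j\chi(jh).
\end{equation}
Below, $C$ denotes constants independent of $h$ and $U$.

\begin{lemma}\label{lem:coercive}
For all sufficiently small $h$ and all $U\ge0$,
\[
h\sum_jU_j+\|S_hU\|_{L^2}\le C\,\cE(S_hU,S_hU)^{1/2}.
\]
\end{lemma}

\begin{proof}
The real functions $\chi$ with $\widehat\chi\in C_c^\infty(\{|\xi|>\xi_0\})$ are dense in $C[-L-1,L+1]$. Indeed, a real measure on this interval that annihilates them has an entire Fourier transform that vanishes for $|\xi|>\xi_0$, so the measure is zero. Fix such a $\chi$ with $\chi\ge1$ on $[-L-1,L+1]$. For small $h$, \eqref{eq:test} and Plancherel's theorem give
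\[
h\sum_jU_j\le\int\chi\,S_hU\,dx\le\|\chi\|_{L^2}\,m(\xi_0)^{-1/2}\,\cE(S_hU,S_hU)^{1/2}.
\]
To bound $\|S_hU\|_{L^2}$, use $|\widehat{S_hU}|\le h\sum_jU_j$ for $|\xi|\le\xi_0$, and $m\ge m(\xi_0)$ for $|\xi|>\xi_0$.
\end{proof}

Fix $\eta\in C_c^\infty(-1,1)$ with $\eta\ge0$ and $\int\eta=1$, and put $\eta_h(x)=h^{-1/2}\eta(h^{-1/2}x)$. For $w\in L^2(-L,L)$, extended by zero, let $R_hw$ be the vector with entries $(w*\eta_h)(jh)$. If $w\ge0$, then $R_hw\ge0$.

\begin{lemma}\label{lem:approx}
As $h\to0$, $S_hR_hw\to w$ in $L^2(\R)$. If $w\in H$, the convergence holds in $X$.
\end{lemma}

\begin{proof}
The function $w*\eta_h$ is smooth and is supported in $|x|\le L+\sqrt h$. By the Poisson summation formula, for $|\xi|\le\pi/h$,
\[
\widehat{S_hR_hw}(\xi)=\sum_{k\in\mathbb Z}\widehat w(\xi+2\pi k/h)\,\widehat\eta\bigl(\sqrt h\,(\xi+2\pi k/h)\bigr).
\]
By dominated convergence, the term $k=0$, cut off to $|\xi|\le\pi/h$, tends to $\widehat w$ in $L^2(d\xi)$, and also in $L^2(m\,d\xi)$ if $w\in H$. For $k\ne0$ we have $|\xi+2\pi k/h|\ge\pi|k|/h\ge|\xi|$. Hence the factor $\widehat\eta$ is at most $Ch/k^2$ in modulus, and $m(\xi)\le m(\xi+2\pi k/h)$. In either norm, the sum of these terms is therefore at most $Ch$ times the norm of $\widehat w$.
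\end{proof}

\begin{theorem}\label{thm:boggio}
Let $m\ge0$ be even, and let it be nondecreasing, log-concave and not identically zero on $(0,\infty)$. For every $L>0$ and every real $g\in L^2(-L,L)$, problem \eqref{eq:bvp} has a unique weak solution $u$. If $g\ge0$, then $u\ge0$ almost everywhere.
\end{theorem}

\begin{proof}
If $u\in H$ and $\cE(u,u)=0$, then the entire function $\widehat u$ vanishes for $\xi>\xi_0$, so $u=0$. This proves uniqueness. By linearity, it remains to construct a nonnegative solution for $g\ge0$.

By Theorem~\ref{thm:main}, $U=T_n(f_h)^{-1}R_hg\ge0$. Put $u_h=S_hU$ and $\mu_h=h\sum_jU_j\delta_{jh}$, where $\delta_x$ is the unit mass at $x$. By \eqref{eq:forms},
\begin{equation}\label{eq:galerkin}
\cE(u_h,S_hV)=\int S_hR_hg\;S_hV\,dx\qquad\text{for all }V\in\R^n .
\end{equation}
Take $V=U$. Lemmas~\ref{lem:coercive} and~\ref{lem:approx} show that $u_h$ is bounded in $X$ and that the masses of $\mu_h$ are bounded. Along a sequence $h\to0$, we thus have $u_h\to u$ weakly in $X$, and $\mu_h$ converges weakly to a nonnegative measure $\mu$ supported in $[-L,L]$.

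By \eqref{eq:test}, $\int\chi u\,dx=\int\chi\,d\mu$ whenever $\widehat\chi\in C_c^\infty(\R)$. Hence $u\,dx=\mu$, so $u\ge0$ and $u\in H$. Finally, for $w\in H$ take $V=R_hw$ in \eqref{eq:galerkin}. Lemma~\ref{lem:approx} allows us to pass to the limit, which gives $\cE(u,w)=\int gw$.
\end{proof}

\begin{corollary}\label{cor:mixed}
Let $\nu$ be a finite nonzero positive measure on $[a_-,a_+]$, where $0\le a_-\le a_+$ and $\sqrt{a_+}-\sqrt{a_-}\le1$. Then Theorem~\ref{thm:boggio} applies to the operator $\int(-d^2/dx^2)^{a/2}\,d\nu(a)$.
\end{corollary}

\begin{proof}
The multiplier $m(\xi)=\int|\xi|^a\,d\nu(a)$ is nondecreasing for $\xi>0$. Let $\bar a$ and $s^2$ be the mean and the variance of the probability measure $\xi^ad\nu(a)/m(\xi)$. Differentiation gives $\xi^2(\log m)''=s^2-\bar a$. Averaging $(a_+-a)(a-a_-)\ge0$, and then using $\bar a^2+a_+a_-\ge2\bar a\sqrt{a_+a_-}$, we obtain
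\[
s^2\le(a_+-\bar a)(\bar a-a_-)\le(\sqrt{a_+}-\sqrt{a_-})^2\,\bar a\le\bar a .
\]
Thus $m$ is log-concave on $(0,\infty)$.
\end{proof}

\section{Examples}\label{sec:ex}

\paragraph{The seven-diagonal matrices and their fractional analogues.}
Let $\lambda(\theta)=2-2\cos\theta$ and $s>0$. The symbol
\[
f_s=\lambda^s\Bigl(1+\frac s{12}\lambda\Bigr)=|\theta|^{2s}\bigl(1+O(\theta^4)\bigr)
\]
defines a fourth-order difference approximation of $(-d^2/dx^2)^s$. Since $(\log\lambda)''\le-1/2$ and $\lambda''\le2$, we have $(\log f_s)''\le-s/2+s/6=-s/3$. Hence $T_n(f_s)^{-1}>0$ for all $n$ and all $s>0$, and the norms of the inverse are $O(n^{2s})$.

The symbol \eqref{eq:seven} is $6f_2$. Let $n\ge7$, and replace the entries $56$ and $-39$ in the two corners of its Toeplitz matrix $T_n$ by $a_0$ and $a_1$, as in \cite{KEA}. By Theorem~\ref{thm:near}, for every $a_0$ and every $a_1\le-39$ the resulting matrix $A$ has a positive inverse if and only if it is positive definite. For $a_0=68$ and $a_1=-40$, the upper corner adds to $w^TT_nw$ the quantity
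\[
12w_1^2-2w_1w_2=8w_1^2-2w_1(w_2-2w_1)\ge-\tfrac18(w_2-2w_1)^2,
\]
and the lower corner adds its mirror image. Since $6f_2\ge6\lambda^2$, the form $w^TT_nw$ is at least six times the sum of the squared second differences of $w$, extended by zero. Two of these differences are $w_2-2w_1$ and $w_{n-1}-2w_n$. Thus $A\succeq\frac{47}{48}T_n$, and $A^{-1}>0$. This proves the entrywise positivity used in \cite{KEA} for both matrices. Theorem~\ref{thm:nearnorm}, with $k=4$, gives a bound of the same order $n^4$ as the one in \cite{KEA}, although with a much larger constant.

\paragraph{Symbols supported on an arc.}
For $0<a<\pi$, the indicator function of $[\pi-a,\pi+a]$ is a nonconstant log-concave symbol, with $t_0=a/\pi$ and $t_k=(-1)^k\sin(ak)/(\pi k)$. Theorem~\ref{thm:main} gives Magnus's inequality $\Phi_n(0)>0$ \cite{Magnus}, and with it the strict checkerboard sign pattern of the inverse of the prolate matrix $[\sin(a(i-j))/(\pi(i-j))]$. The inequality $\Phi_n(0)>0$ now holds for every log-concave weight on the arc that is symmetric about $\pi$, for instance for $(-\cos a-\cos\theta)^\beta$ with any $\beta\ge0$.

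\paragraph{Operators of mixed order.}
By Corollary~\ref{cor:mixed}, the clamped beam with a nonlocal restoring term,
\[
u''''+b\,(-d^2/dx^2)^su=g,\qquad b\ge0,\quad \tfrac12\le s\le2,
\]
has a nonnegative solution for every load $g\ge0$, on an interval of any length. The corollary also covers the clamped problem for $u^{(8)}+b\,u^{(4)}=g$ with $b>0$, whose characteristic polynomial has nonreal zeros.

\section{Conclusions}\label{sec:concl}

We have shown that an even, nonconstant symbol that is log-concave on $(0,2\pi)$ generates Toeplitz matrices with positive inverses in every size, and that no weaker power concavity has this consequence. The result gives bounds for the norms of the inverse in terms of one value of the symbol. It extends to the positive definite perturbations \eqref{eq:near} and to the Dirichlet problems of Theorem~\ref{thm:boggio}. The proof relies on an extremal problem in one variable, and it does not cover nonsymmetric or multilevel Toeplitz matrices. These remain to be studied, as do boundary closures that violate \eqref{eq:near}.

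\end{document}
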